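\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\bigO}{\mathcal O}
\newcommand{\amin}{\alpha_{\min}}

\begin{document}
\title{Extrapolation to Infinite Order in Markovian Nonlinear\\ Stochastic Approximation with Constant Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear stochastic approximation with Markovian data, Huo, Chen and Xie showed that the bias caused by a constant stepsize $\alpha$ is a convergent power series in $\alpha$. We determine what replaces this series for nonlinear updates that are analytic near the target, and how much of the bias extrapolation can remove.

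The bias has an expansion whose remainder at order $m$ is at most $(Km\alpha)^m$, simultaneously for all $m$. The constant $K$ is dimension-free and linear in the mixing time $\tau$. The factor $m^m$ is necessary: for almost every regularized logistic regression problem, the series diverges at every $\alpha>0$. Nevertheless, Richardson--Romberg extrapolation with stepsizes $\alpha,\alpha/2,\dots,\alpha/m$ has bias at most $(2eK\alpha)^m$. Among all extrapolation schemes that use stepsizes at least $\amin$ and amplify errors by at most $W$, the optimal worst-case bias is $\exp\big(-\Theta\big((\log^2W/(\tau\amin))^{1/3}\big)\big)$.

As a consequence, the optimal asymptotic covariance is attained with inverse stepsizes and a burn-in that are polylogarithmic in the sample size. For a class of problems that includes regularized logistic regression, it is attained with all stepsizes in one fixed interval.
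\end{abstract}

\section{Introduction}

Consider the stochastic approximation (SA) iteration
\begin{equation}\label{eq:sa}
\theta_{k+1}=\theta_k+\alpha\,g(\theta_k,x_k),\qquad k=0,1,2,\dots,
\end{equation}
in which $(x_k)$ is a Markov chain with stationary law $\pi$ and the stepsize $\alpha$ is constant. Its purpose is to find the root $\theta^*$ of $\bar g(\theta):=\E_\pi[g(\theta,x)]$. Stochastic gradient descent (SGD) for logistic regression on dependent data is a typical example.

A constant stepsize forgets the initial point geometrically fast, and averaging the iterates removes their variance. What remains is a bias. For affine $g$, Huo, Chen and Xie \cite{HCX22} proved that the bias is a convergent series,
\begin{equation}\label{eq:series}
\E\theta_\infty^{(\alpha)}-\theta^*=\alpha B^{(1)}+\alpha^2B^{(2)}+\cdots,
\end{equation}
so that Richardson--Romberg (RR) extrapolation with $m$ stepsizes cancels $m-1$ of its terms. They asked for an extension to nonlinear updates and for guidance on choosing stepsizes.

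Later work found the leading terms for nonlinear updates. A fixed number of terms, however, leaves a bias of order $\alpha^m$. Accuracy $n^{-1/2}$ from $n$ samples then requires a polynomially small stepsize and a polynomially long burn-in, which gives up much of the reason for using a constant stepsize. We ask whether extrapolation can remove the \emph{whole} bias of a nonlinear iteration, and at what cost. We answer this question for updates that are analytic near $\theta^*$.

\paragraph{Expansion to all orders at once.}
Truncating \eqref{eq:series} before the $m$-th term leaves an error of at most $(Km\alpha)^m$. One constant $K$ and one stepsize condition serve for every $m$. The best truncation therefore has error $e^{-\Omega(1/(K\alpha))}$.

\paragraph{Divergence.}
The convergence of \eqref{eq:series} does not survive nonlinearity. For almost every regularized logistic regression problem, $B^{(i)}$ grows factorially along a subsequence.

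\paragraph{Optimal extrapolation.}
Extrapolation converges even though the series does not: the stepsizes $\alpha/j$ compensate for the factorial growth. We also find the optimal trade-off between the bias, the smallest stepsize $\amin$, the mixing time $\tau$ and the amplification of errors. At bounded amplification, the optimal worst-case bias is $\exp(-\Theta((\tau\amin)^{-1/3}))$. The lower bound covers nonlinear extrapolation rules as well.

\paragraph{Efficiency with large stepsizes.}
About $\log n$ runs, all with stepsizes at least of order $\log^{-4}n$, attain the optimal covariance after a burn-in of about $\log^6n$ steps. No problem parameter is needed to choose them. Averaging the outputs of independent workers remains efficient even with $\exp(n^{1/8})$ workers that hold $n$ samples each. Under a global analyticity condition, the stepsizes need not tend to zero at all.

\paragraph{Paper Organization:}
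Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} gives the assumptions. The results are stated in Section~\ref{sec:main} and their proofs are outlined in Section~\ref{sec:outline}. Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Bias of SA with Constant Stepsizes}

Dieuleveut, Durmus and Bach \cite{DDB20} computed the leading bias of SGD with i.i.d.\ data and removed it by RR extrapolation. A refined expansion, used with three stepsizes, appears in \cite{LLRW26}. For nonlinear SA with Markovian data, Huo, Zhang, Chen and Xie \cite{HZCX24} identified $B^{(1)}$, with a remainder of order $\alpha^{3/2}$ up to logarithms. Allmeier and Gast \cite{AG24} obtained a remainder of order $\alpha^2$ by comparing generators. Nonsmooth updates can have a bias of order $\sqrt\alpha$ \cite{ZX26}.

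These results concern a fixed order and need only finitely many derivatives. We assume analyticity and control the dependence on the order. The only previous result of this type for SA that we know is the linear theorem of \cite{HCX22}.

\subsection{Extrapolation and Efficiency}

Two-point RR extrapolation attains the optimal covariance of Polyak--Ruppert averaging \cite{PJ92} when the stepsize is polynomially small in $n$. See \cite{SBD24} for SGD and \cite{LNS25} for Markovian linear SA. With fixed stepsizes and a fixed order, the limit theorems are centered at a biased point \cite{HCX24,ZZS26}.

For many stepsizes, \cite{HCX24} observes that geometric grids have bounded weights but exponentially small stepsizes, while equidistant grids have very large weights. Theorem~\ref{thm:minimax} gives the optimal trade-off between these two costs. Plain averaging of local empirical risk minimizers is known to be efficient with up to about $n$ workers, and a bias correction increases this to a higher power of $n$ \cite{ZDW13}.

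\subsection{Techniques from Other Areas}

We lift the iteration to polynomials in the manner of Carleman \cite{Car32}, and solve the lifted equation by a resolvent expansion modeled on \cite{HCX22}. Optimal truncation of divergent series is classical in deterministic averaging and backward error analysis \cite{Nei84,HL97}. Passing from one divergent instance to almost all instances is an idea of Ilyashenko and P\'erez-Marco; see \cite{PM03}.

The harmonic weights are those used in \cite{Pag07}. Chebyshev grids for stable extrapolation appear in \cite{HL64,LKW19}. The interpolation formula in Appendix~\ref{app:window} is standard in optimal recovery \cite{MR77}.

\section{Set-up and Assumptions}\label{sec:setup}

\subsection{Problem Set-up}

The chain $(x_k)$ has transition kernel $P$ on a measurable space $\mathcal X$, and $g:\R^d\times\mathcal X\to\R^d$ is measurable. The point $\theta_0$ is deterministic and the law of $x_0$ is arbitrary. We write $\theta_k^{(\alpha)}$ for the iterates \eqref{eq:sa}. Runs with different stepsizes share $\theta_0$ and the data.

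\subsection{Assumptions}

\begin{assumption}\label{as:mix}
For some $\tau\ge1$, we have $\sum_{k\ge0}\sup_x 2\|P^k(x,\cdot)-\pi\|_{\mathrm{TV}}\le\tau$.
\end{assumption}

This is uniform ergodicity, and $\tau$ can be taken to be a constant multiple of the mixing time. Reversibility is not required.

\begin{assumption}\label{as:an}
Each $g(\cdot,x)$ is $1$-Lipschitz on $\R^d$. For $\|u\|\le1$,
\[
g(\theta^*+u,x)=\sum_{n\ge0}g_n(x)[u,\dots,u],\qquad \sum_{n\ge0}\sup_x\|g_n(x)\|\le1,
\]
where $g_n(x)$ is a symmetric $n$-linear map and $\|g_n(x)\|$ is its operator norm on $\C^d$.
\end{assumption}

The constants $1$ are a normalization. Suppose that $g(\cdot,x)$ is Lipschitz and has a bounded holomorphic extension to a complex ball around $\theta^*$, uniformly in $x$. Then Assumption~\ref{as:an} holds after rescaling $\theta-\theta^*$ and moving a constant from $g$ into $\alpha$. No smoothness is needed away from $\theta^*$.

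\begin{assumption}\label{as:diss}
We have $\bar g(\theta^*)=0$, and there is $\mu\in(0,1]$ such that $\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\mu\|\theta-\theta^*\|^2$ for all $\theta$.
\end{assumption}

This is weaker than the strong monotonicity assumed in \cite{HZCX24}. For affine $g$, it is the Hurwitz condition of \cite{HCX22} in suitable coordinates. With $\bar A:=\nabla\bar g(\theta^*)$, it implies $\|e^{s\bar A}\|\le e^{-\mu s}$ for $s\ge0$.

\subsection{Notations}

The letters $c,C$ denote positive universal constants that may change between occurrences. The notation $\bigO(\cdot)$ hides factors that depend on the problem and on $\theta_0$, but not on stepsizes, orders or sample sizes. The Chebyshev polynomial of degree $m$ is $T_m$.

The operators $P$, $\Pi f:=\E_\pi f$ and $R:=\sum_{k\ge0}(P^k-\Pi)$ act on the variable $x$. We have $(I-P)R=I-\Pi$, and $R$ has norm at most $\tau$ on bounded functions. The chain $Z_k:=(\theta_k,x_k)$ has transition operator
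\[
Qu(\theta,x)=(Pu)(\theta+\alpha g(\theta,x),x).
\]

\section{Main Results}\label{sec:main}

Throughout this section, Assumptions~\ref{as:mix}--\ref{as:diss} are in force, and
\[
K:=C_0\,\tau/\mu^4
\]
for a sufficiently large universal constant $C_0$.

\subsection{Expansion of Bias, Uniformly in the Order}

\begin{thm}\label{thm:expansion}
There are vectors $B^{(i)}$, independent of $\alpha$ and of the initial condition, with $\|B^{(i)}\|\le(Ki)^i$ and the following property. If $0<\alpha\le\mu/(C_0\tau)$, then for all $m\ge1$ and $k\ge0$,
\begin{equation}\label{eq:expansion}
\Big\|\E\theta_k^{(\alpha)}-\theta^*-\sum_{i=1}^{m-1}\alpha^iB^{(i)}\Big\|\le(Km\alpha)^m+K\big(1+\|\theta_0-\theta^*\|\big)e^{-\mu\alpha k/6}.
\end{equation}
\end{thm}

The dimension does not appear in this bound. The coefficient $B^{(i)}$ is at most of order $\tau^i$, which extends the relation between bias and mixing time in \cite{HCX22} to nonlinear updates and nonreversible chains. The theorem does not presuppose a limiting distribution. Whenever $\E\theta_k^{(\alpha)}$ converges, it describes the limit.

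\subsection{Divergence of the Bias Series}

Let $\sigma(t)=1/(1+e^{-t})$. SGD for regularized logistic regression on $J$ data points, visited by a Markov chain, is the iteration \eqref{eq:sa} with
\begin{equation}\label{eq:logistic}
g(\theta,x)=\sigma(-\phi_x^\top\theta)\,\phi_x-\lambda\theta,\qquad x\in\{1,\dots,J\}.
\end{equation}
Here $\phi_x\in\R^d$ is the covariate multiplied by its label $\pm1$. If $\lambda>0$ and $P$ has positive entries, our assumptions hold after rescaling.

\begin{thm}\label{thm:divergence}
Fix $d\ge1$ and $J\ge2$. For Lebesgue-almost every choice of $\phi_1,\dots,\phi_J$, of $\lambda>0$ and of the transition matrix $P$, the bias coefficients of \eqref{eq:logistic} satisfy
\[
0<\limsup_{i\to\infty}\big(\|B^{(i)}\|/i!\big)^{1/i}<\infty .
\]
In particular, $\sum_i\alpha^iB^{(i)}$ diverges for every $\alpha\ne0$.
\end{thm}

Thus the factor $m^m$ in \eqref{eq:expansion} is necessary for typical problems, and not only in the worst case.

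\subsection{Optimal Extrapolation}

Given distinct stepsizes $\alpha_j$, the RR weights $h_j$ are the Lagrange weights for extrapolating to zero. That is, $\sum_jh_jp(\alpha_j)=p(0)$ for every polynomial $p$ whose degree is smaller than the number of stepsizes. The asymptotic bias of the rule is $\limsup_k\|\sum_jh_j\E\theta_k^{(\alpha_j)}-\theta^*\|$.

\begin{cor}\label{cor:rr}
Let $0<\alpha\le\mu/(C_0\tau)$ and $m\ge1$.
\begin{enumerate}
\item The rule with stepsizes $\alpha,\alpha/2,\dots,\alpha/m$ has asymptotic bias at most $(2eK\alpha)^m$.
\item For $0<\ell\le m$, the Chebyshev rule with stepsizes
\begin{equation}\label{eq:cheb}
\alpha_j=\alpha\,\frac{\cosh(\ell/m)+\cos(j\pi/m)}{\cosh(\ell/m)+1},\qquad j=0,\dots,m,
\end{equation}
satisfies $\sum_j|h_j|=\cosh\ell$ and $\alpha\ell^2/(5m^2)\le\alpha_j\le\alpha$. Its asymptotic bias is at most $(Km\alpha)^m\cosh\ell$.
\end{enumerate}
\end{cor}

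For any fixed $\alpha<1/(2eK)$, the first rule converges geometrically in $m$, as if the series converged. The second rule controls the weights. For $\ell=1$ their absolute sum is below $1.55$ at every order, compared with $3$ for the usual two-point rule.

We next show that the Chebyshev rule is optimal. An \emph{$(\amin,W)$-scheme} consists of finitely many stepsizes $\alpha_j\in[\amin,1]$ and a map $\mathcal E$ from tuples $(v_j)_j$ of vectors to $\R^d$ such that
\[
\|\mathcal E(v)-\mathcal E(v')\|\le W\max_j\|v_j-v_j'\|.
\]
The map may be nonlinear, and the number of stepsizes is unrestricted. The asymptotic bias of the scheme is $\limsup_k\|\mathcal E((\E\theta_k^{(\alpha_j)})_j)-\theta^*\|$.

Fix $d\ge2$. Let $\mathfrak B(\tau,\amin,W)$ be the infimum, over all such schemes, of the worst-case bias over the problems that satisfy Assumptions~\ref{as:mix}--\ref{as:diss} with this $\tau$ and with $\mu=1/16$.

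\begin{thm}\label{thm:minimax}
If $\tau\ge4$, $W\ge e$ and $\tau\amin\log W\le c$, then
\[
e^{-CL}\le\mathfrak B(\tau,\amin,W)\le e^{-cL},\qquad\text{where }L:=\Big(\frac{\log^2W}{\tau\amin}\Big)^{1/3}.
\]
\end{thm}

At bounded amplification, bias $\varepsilon$ is therefore achievable with $1/\amin$ of order $\tau\log^3(1/\varepsilon)$, and this order is necessary. For linear SA, the convergent series of \cite{HCX22} and the rule \eqref{eq:cheb} need only $\tau\log^2(1/\varepsilon)$. The third logarithm is the price of nonlinearity.

\subsection{Averaging and Efficiency}

Let $\bar\theta^{(\alpha)}:=\frac1n\sum_{k=k_0}^{k_0+n-1}\theta_k^{(\alpha)}$ be the tail average. Define the bounded martingale differences
\[
\zeta_k:=-\bar A^{-1}\big(Rg_0(x_{k+1})-PRg_0(x_k)\big).
\]
They do not depend on $\alpha$. Their stationary covariance is $\Sigma^*=\bar A^{-1}\Sigma\bar A^{-\top}$, where $\Sigma$ is the long-run covariance of $g(\theta^*,x_k)$. This is the optimal asymptotic covariance for SA \cite{PJ92,LNS25}.

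\begin{thm}\label{thm:average}
If $Km\alpha\le1$ and $k_0\ge\frac{3}{\mu\alpha}\log\frac{1+\|\theta_0-\theta^*\|}{\alpha}$, then
\[
\Big\|\bar\theta^{(\alpha)}-\theta^*-\sum_{i=1}^{m-1}\alpha^iB^{(i)}-\frac1n\sum_{k=k_0}^{k_0+n-1}\zeta_k\Big\|_{L^2}
=\bigO\Big(\sqrt{\frac{m\alpha}{n}}+\frac1n\sqrt{\frac m\alpha}+(Km\alpha)^m\Big).
\]
\end{thm}

Suppose now that $M\ge1$ workers observe independent data streams. The case $M=1$ is the usual single trajectory. Set
\begin{equation}\label{eq:choice}
m=\lceil\log(Mn)\rceil,\qquad\alpha=m^{-2},\qquad\ell=1,\qquad k_0=m^6 .
\end{equation}
Each worker computes $\sum_jh_j\bar\theta^{(\alpha_j)}$ with the rule \eqref{eq:cheb}. Let $\widehat\theta$ be the average of the $M$ outputs.

\begin{cor}\label{cor:efficient}
If $n\to\infty$ with $n\ge m^7$, then
\[
\sqrt{Mn}\,(\widehat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma^*)\qquad\text{and}\qquad Mn\,\E\|\widehat\theta-\theta^*\|^2\to\operatorname{Tr}\Sigma^*.
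\]
\end{cor}

\subsection{Stepsizes That Do Not Vanish}

The stepsizes in \eqref{eq:choice} still tend to zero, although very slowly. This can be avoided under the following condition, which holds for \eqref{eq:logistic}.

\begin{assumption}\label{as:global}
For all $x,\theta,\theta'$, we have $\langle\theta-\theta',g(\theta,x)-g(\theta',x)\rangle\le-\mu\|\theta-\theta'\|^2$. For some $\delta_0>0$, each $g(\cdot,x)$ extends holomorphically to $\{\|\operatorname{Im}\theta\|<\delta_0\}$ and is bounded on bounded subsets, uniformly in $x$.
\end{assumption}

\begin{thm}\label{thm:window}
Suppose that Assumption~\ref{as:global} also holds, and fix any interval $[\gamma_-,\gamma_+]\subset(0,\mu)$ of positive length. There is $\nu<\infty$ such that the following holds for all large $m$. Any $\lceil m^\nu\rceil$ distinct stepsizes $\gamma_i\in[\gamma_-,\gamma_+]$ admit deterministic real weights $\lambda_i$ with
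\[
\Big\|\sum_i\lambda_i\theta_k^{(\gamma_i)}-\sum_jh_j\theta_k^{(\alpha_j)}\Big\|\le e^{-m^2}
\]
for every $k$ and every data sequence, where $(\alpha_j,h_j)$ is the rule \eqref{eq:cheb} with $\alpha=m^{-2}$ and $\ell=1$. Hence Corollary~\ref{cor:efficient} holds when each worker computes $\sum_i\lambda_i\bar\theta^{(\gamma_i)}$ instead.
\end{thm}

Polylogarithmically many runs, each with a bias that does not vanish, can thus be combined into an efficient estimator. The interval does not depend on the sample size or on the mixing time. The weights and $\nu$ depend on the problem only through the constants in Assumption~\ref{as:global} and a bound on $\|\theta_0-\theta^*\|$.

The weights can be very large. This does not inflate the variance, because the runs share their data, but it does call for extra arithmetic precision. The exponent $\nu$ can also be large, so \eqref{eq:choice} is the more practical rule.

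\section{Proof Outline}\label{sec:outline}

\subsection{A Pilot Result}

We first need moment bounds that are uniform up to orders proportional to $1/\alpha$. Bounds for a fixed order appear in \cite{SY19,HZCX24}. Our proof uses the standard Poisson correction of a Lyapunov function \cite{BMP90}.

\begin{proposition}\label{prop:moments}
If $p\ge2$ and $p\alpha\tau\le c\mu$, then for all $k\ge0$,
\[
\|\theta_k-\theta^*\|_{L^p}\le2e^{-\mu\alpha k/3}\|\theta_0-\theta^*\|+C\sqrt{p\alpha\tau/\mu}.
\]
\end{proposition}

\subsection{Proof Outline of Theorem~\ref{thm:expansion}}

We let $Q$ act on polynomials in $\theta-\theta^*$ of degree at most $N$, with coefficients depending on $x$, and discard the terms of higher degree. The truncated problem is linear, and we solve its Poisson equation by a Neumann series.

Each power of $\alpha$ costs two derivatives, hence a factor $N^2$. Inverting the mean drift recovers one factor $N$. So the truncated bias is holomorphic and bounded on a disc of radius of order $1/N$. By Proposition~\ref{prop:moments}, the discarded terms contribute $(\bigO(N\alpha))^{(N+1)/2}$. Taking $N=2m-1$ gives the theorem. The same Poisson solution gives Theorem~\ref{thm:average}.

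\subsection{Proof Outline of Theorems~\ref{thm:divergence} and~\ref{thm:minimax}}

For logistic regression with only an intercept, $B^{(i)}$ is a polynomial in the label frequency $q$. At $q=0$ it can be computed exactly, and it grows factorially. Inequalities for polynomials and holomorphic functions transfer this growth to almost every problem.

For the lower bound, we combine a nonlinearity of degree $N$ with excursions of the chain that last up to about $N\tau$ steps. Each of these costs only a factor $e^{-CN}$. Together they let us insert into $\E\theta_\infty^{(\alpha)}$ an arbitrary polynomial of degree $N$ in a variable close to $e^{-cN\tau\alpha}$. A Chebyshev polynomial then hides the target from all stepsizes larger than about $1/(\tau N^3)$.

\section{Conclusion}\label{sec:conclusion}

For analytic nonlinear SA with Markovian data, the bias series can diverge, and for logistic regression it almost always does. Extrapolation of growing order nevertheless removes the bias, at a rate that we have determined up to constants in the exponent, and without loss of asymptotic efficiency.

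We have not optimized the dependence on $\mu$ or the exponents in \eqref{eq:choice}. Further questions are whether the results extend to (a) noise whose transition kernel depends on the iterate, (b) updates that are analytic only after averaging, as in quantile regression, and (c) unbounded noise.

\appendix
\section{Proofs}

Except in the explicit examples, we translate coordinates so that $\theta^*=0$. Then $\|g(\theta,x)\|\le1+\|\theta\|$.

\subsection{Proof of Proposition~\ref{prop:moments}}

Let $\rho^2=C_1p\alpha\tau/\mu$ for a large universal constant $C_1$. Take $c=1/C_1$, so that $\rho\le1$ and $p\alpha\tau/\rho\le1/C_1$. Put $v=(\rho^2+\|\theta\|^2)^{1/2}$ and $V=v^p$. Then
\[
\|\nabla V\|\le pv^{p-1},\qquad\|\nabla^2V\|\le p^2v^{p-2},\qquad\|g\|\le2v/\rho .
\]
The functions $Rg$ and $PRg$ are $\tau$-Lipschitz in $\theta$ and bounded by $2\tau v/\rho$. Hence $U:=V+\alpha\langle\nabla V,Rg\rangle$ satisfies $|U-V|\le V/2$.

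One step has length at most $2\alpha v/\rho\le v/p$. Along it, the powers $v^{p-1}$ and $v^{p-2}$ grow by a factor of at most $e$. Taylor's formula and the identity $g+PRg=Rg+\bar g$ give
\[
QU\le V+\alpha\langle\nabla V,g+PRg\rangle+C\frac{\alpha^2p^2\tau}{\rho^2}V
=U+\alpha\langle\nabla V,\bar g\rangle+\frac{C}{C_1}\mu\alpha pV .
\]
By Assumption~\ref{as:diss}, $\langle\nabla V,\bar g\rangle\le-\mu p(V-\rho^2v^{p-2})$. Considering separately $v\ge2\rho$ and $v<2\rho$ shows that $\rho^2v^{p-2}\le V/4+(2\rho)^p$. For $C_1$ large, we obtain
\[
QU\le U-\tfrac12\mu\alpha pV+\mu\alpha p(2\rho)^p\le(1-\mu\alpha p/3)\,U+\mu\alpha p(2\rho)^p .
\]
Iterating gives $\E V(\theta_k)\le3e^{-\mu\alpha pk/3}V(\theta_0)+6(2\rho)^p$. Taking $p$-th roots finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:expansion}}\label{app:expansion}

Fix $N\ge1$ and a real linear functional $f$ of norm one. Set
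\[
r=\frac\mu8,\qquad a_N=\frac{\mu r^2}{100\,\tau N}.
\]

\subsubsection{Step 1: The Truncated Operator}

Consider series $u(\theta,x)=\sum_nu_n(x)[\theta,\dots,\theta]$, where the $u_n(x)$ are symmetric $n$-linear forms on $\C^d$, measurable in $x$. Define
\[
\|u\|=\sum_nr^n\sup_x\|u_n(x)\|,\qquad|u|_1=\sum_nn\,r^n\sup_x\|u_n(x)\| .
\]
Let $\cP_N$ be the Banach space of such series of degree at most $N$, and let $[\cdot]_N$ denote truncation to that degree. In this norm, $f$ has norm $r$, the operators $P$ and $\Pi$ are contractions, and $\sum_k\|(P^k-\Pi)u\|\le\tau\|u\|$.

Let $D_ju=\frac1{j!}\nabla^ju[g,\dots,g]$, with $g$ replaced by its series. The norm of a composition of multilinear maps is at most the product of their norms, and symmetrization does not increase norms. So for $u\in\cP_N$ and $j\ge1$,
\begin{equation}\label{eq:Dj}
\|D_ju\|\le\sum_n\binom nj r^{n-j}\sup_x\|u_n(x)\|\le\frac{N^{j-1}}{j!\,r^j}\,|u|_1 .
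\end{equation}
For $u\in\cP_N$ and real $\|\theta\|\le1$, we have $Qu=Pu+\sum_{j=1}^N\alpha^jD_jPu$. For complex $|\alpha|\le a_N$, we therefore define on $\cP_N$
\[
Fu=\sum_{j=1}^N\alpha^{j-1}[D_ju]_N,\qquad Q_N=P+\alpha FP .
\]
Since $|\alpha|N\le r$, inequality \eqref{eq:Dj} gives
\begin{equation}\label{eq:F}
\|Fu\|\le2|u|_1/r\le2N\|u\|/r .
\end{equation}

For $w\in\cP_N$ independent of $x$, let $\cL w=\nabla w[\bar A\theta]$. We have $\Pi D_1w=\nabla w[\bar g]$, and the series $\bar g-\bar A\theta$ has norm at most $r^2$. Using \eqref{eq:Dj} for $j\ge2$, we get
\begin{equation}\label{eq:FL}
\|\Pi Fw-\cL w\|\le\big(r+|\alpha|N/r^2\big)|w|_1\le\tfrac\mu7|w|_1 .
\end{equation}
The operator $\cL$ preserves degrees, and $e^{s\cL}w(\theta)=w(e^{s\bar A}\theta)$. On the part of degree $n$, we thus have $\|\cL\|\le n$ and $\|e^{s\cL}\|\le e^{-\mu ns}$. Hence $\cL^{-1}=-\int_0^\infty e^{s\cL}ds$ exists on the polynomials that vanish at $0$, and
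\begin{equation}\label{eq:Linv}
|\cL^{-1}h|_1\le\|h\|/\mu .
\end{equation}

\subsubsection{Step 2: The Truncated Poisson Equation}

\begin{lem}\label{lem:poisson}
For $|\alpha|\le a_N$, there are $w,y\in\cP_N$ and $\beta_N\in\C$, holomorphic in $\alpha$ and linear in $f$, such that $w$ is independent of $x$, $w(0)=0$, and $u=w+\alpha y$ solves
\begin{equation}\label{eq:poisson}
u-Q_Nu=\alpha(f-\beta_N).
\end{equation}
They satisfy $\|w\|,\|u\|,|\beta_N|\le1$ and $\|y\|\le\tau/r$. At $\alpha=0$, we have $\beta_N=0$ and $y(0,x)=-f(\bar A^{-1}Rg_0(x))$.
\end{lem}

\begin{proof}
By \eqref{eq:F}, $\|\alpha RFP\|\le1/2$. Given $w$, define $y=(I-\alpha RFP)^{-1}RFw$. Then $y=RFPu$ and $\|y\|\le4\tau|w|_1/r$. It follows that $(I-P)u=\alpha(I-\Pi)FPu$, and so
\[
u-Q_Nu=-\alpha Gw,\qquad\text{where }Gw:=\Pi Fw+\alpha\Pi FPy .
\]
By \eqref{eq:F} and \eqref{eq:FL},
\[
\|Gw-\cL w\|\le\big(\mu/7+8|\alpha|\tau N/r^2\big)|w|_1\le\tfrac\mu4|w|_1 .
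\]

It remains to solve $Gw=\beta_N-f$. Put $w=\cL^{-1}h$ with $h(0)=0$. The part of the equation of positive degree reads $h+Hh=-f$, where $Hh$ is $(G-\cL)\cL^{-1}h$ with its constant term removed. By \eqref{eq:Linv}, $\|H\|\le1/4$. The Neumann series gives a unique solution, which is holomorphic in $\alpha$ and satisfies $|w|_1\le4r/(3\mu)=1/6$. The constant term of the equation defines $\beta_N=(Gw-\cL w)(0)$. The stated bounds follow.

At $\alpha=0$, we have $Gw=[\nabla w[\bar g]]_N$. This vanishes at $\theta=0$, so $\beta_N=0$. Its linear part gives $\nabla w(0)=-f\circ\bar A^{-1}$. Finally, $y=R[D_1w]_N$ gives the formula for $y(0,x)$.
\end{proof}

\subsubsection{Step 3: Geometric Convergence of the Truncated Operator}

\begin{lem}\label{lem:contract}
Let $0<\alpha\le a_N$. There are numbers $c_t$ such that
\[
\sum_{t\ge0}\|Q_N^tf-c_t\|\le\frac{2r}{\mu\alpha},\qquad\text{and moreover}\qquad\|Q_N^tf-\beta_N\|\le\frac{16\tau}\mu e^{-\mu\alpha t/2}.
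\]
\end{lem}

\begin{proof}
For $u\in\cP_N$, write $w=\Pi u$ and $z=u-w$. Let
\[
S(u)=\sum_{k\ge0}\|(P^k-\Pi)u\|,\qquad\eta=\frac{\mu r}{8\tau},\qquad\|u\|_*=\|w\|+\eta S(u).
\]
Since $\|z\|\le S(u)\le\tau\|z\|$, we have $\eta\|u\|\le\|u\|_*\le\|w\|+\|z\|$.

On the part of degree $n\le N$, we have $\|I+\alpha\cL\|\le e^{-\mu\alpha n}+(\alpha n)^2\le1-\mu\alpha n+2(\alpha n)^2$. Now $Q_Nu=Pu+\alpha Fw+\alpha FPz$ and $S(Pu)=S(u)-\|z\|$. Together with \eqref{eq:F} and \eqref{eq:FL}, this gives
\begin{align*}
\|\Pi Q_Nu\|&\le\|w\|-\tfrac34\mu\alpha|w|_1+(2\alpha N/r)\|z\|,\\
S(Q_Nu)&\le S(u)-\|z\|+(2\alpha\tau/r)|w|_1+(2\alpha\tau N/r)\|z\|.
\end{align*}
Our choices ensure $2\alpha N/r\le\eta/4$, $2\alpha\tau N/r\le1/4$ and $\eta\ge\mu\alpha$. If $w(0)=0$, then $|w|_1\ge\|w\|$, and therefore
\begin{equation}\label{eq:decrement}
\|Q_Nu\|_*\le\|u\|_*-\tfrac12\mu\alpha|w|_1-\tfrac12\eta\|z\|\le\|u\|_*-\tfrac12\mu\alpha\max\{\|u\|_*,\|u\|\}.
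\end{equation}

For arbitrary $u\in\cP_N$, let $c_t=(\Pi Q_N^tu)(0)$ and $d_t=\|Q_N^tu-c_t\|_*$. The operator $Q_N$ fixes constants. Applying \eqref{eq:decrement} to $Q_N^tu-c_t$ yields
\[
|c_{t+1}-c_t|+d_{t+1}\le d_t-\tfrac12\mu\alpha\max\{d_t,\|Q_N^tu-c_t\|\}.
\]
Hence $d_t\le e^{-\mu\alpha t/2}d_0$ and $\sum_t\|Q_N^tu-c_t\|\le2d_0/(\mu\alpha)$. Also, $c_t$ converges to a limit $c_\infty$ with $|c_t-c_\infty|\le d_t$, so $\|Q_N^tu-c_\infty\|\le2d_t/\eta$.

Thus $Q_N^tu$ converges for every $u$. Applying $Q_N^t$ to \eqref{eq:poisson} shows that the limit of $Q_N^tf$ is $\beta_N$. For $u=f$ we have $d_0=r$, which gives both bounds.
\end{proof}

\subsubsection{Step 4: The Truncation Error}

For $0<\alpha\le a_N$, $u\in\cP_N$ and all $\theta\in\R^d$, we claim that
\begin{equation}\label{eq:residual}
|(Q-Q_N)u(\theta,x)|\le\frac{6\alpha N}{r}\,\|u\|\,\Big(\frac{\|\theta\|}r\Big)^{N+1}.
\end{equation}
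If $\|\theta\|\le r$, then $(Q-Q_N)u$ is the part of degree above $N$ of $\sum_{j\ge1}\alpha^jD_jPu$. By \eqref{eq:Dj}, this series has norm at most $2\alpha N\|u\|/r$, which proves the claim in this case.

If $\|\theta\|\ge r$, the step has length at most $2\alpha\|\theta\|/r$. Hence
\[
|Qu-Pu|\le\|u\|\big((1+2\alpha/r)^N-1\big)(\|\theta\|/r)^N\le(4\alpha N/r)\|u\|(\|\theta\|/r)^N .
\]
By \eqref{eq:F}, we also have $|Q_Nu-Pu|\le(2\alpha N/r)\|u\|(\|\theta\|/r)^N$. This proves \eqref{eq:residual}.

\subsubsection{Step 5: Conclusion}

Let $N=2m-1$ and $\kappa=\tau/\mu^3$. Suppose first that $m\alpha\kappa\le c$ for a small $c$, so that $\alpha\le a_N/2$. By Proposition~\ref{prop:moments}, for all $j\ge k/2$,
\[
\|\theta_j/r\|_{L^{2m}}\le\delta+s,\qquad\delta:=\frac2re^{-\mu\alpha k/6}\|\theta_0\|,\qquad s:=C\sqrt{m\alpha\kappa}\le\frac14 .
\]
With $t=\lfloor k/2\rfloor$, the Markov property gives
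\[
\E f(\theta_k)-\beta_N=\E\big[(Q_N^tf-\beta_N)(Z_{k-t})\big]+\sum_{j=0}^{t-1}\E\big[(Q-Q_N)(Q_N^jf-c_j)(Z_{k-1-j})\big].
\]
If $\delta\le1/4$, then $\E\max\{1,\|\theta_{k-t}\|/r\}^N\le2$. By Lemma~\ref{lem:contract} and \eqref{eq:residual}, the right side is then bounded in modulus by
\[
\frac{32\tau}\mu e^{-\mu\alpha t/2}+\frac{12N}\mu(\delta+s)^{2m}.
\]
Moreover, $N(\delta+s)^{2m}\le N(2\delta)^{2m}+N(2s)^{2m}\le\delta+N(2s)^{2m}$. If instead $\delta>1/4$, then $|\E f(\theta_k)-\beta_N|\le r(\delta+s)+1\le C\delta$. In both cases,
\begin{equation}\label{eq:almost}
|\E f(\theta_k)-\beta_{2m-1}(\alpha)|\le\mu^{-1}(Cm\alpha\kappa)^m+C\tau\mu^{-2}(1+\|\theta_0\|)e^{-\mu\alpha k/6}.
\end{equation}

Letting $k\to\infty$ shows that $\beta_{2m-1}(\alpha)-\beta_{2m'-1}(\alpha)=O(\alpha^m)$ as $\alpha\downarrow0$, for any fixed $m'\ge m$. So the $i$-th Taylor coefficient of $\beta_N$ is the same for all odd $N\ge2i+1$. It is linear in $f$, and we write it as $f(B^{(i)})$. Cauchy's estimates give
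\begin{equation}\label{eq:cauchy}
\|B^{(i)}\|\le a_{2i+1}^{-i}\le(Ki)^i,\qquad\Big|\beta_N(\alpha)-\sum_{i=1}^{m-1}\alpha^if(B^{(i)})\Big|\le2(\alpha/a_N)^m .
\end{equation}
Combining \eqref{eq:almost} with \eqref{eq:cauchy} and maximizing over $f$ proves \eqref{eq:expansion} when $m\alpha\kappa\le c$.

If $m\alpha\kappa>c$, then $X:=Km\alpha\ge2$ for $C_0$ large. Proposition~\ref{prop:moments} with $p=2$ gives $\|\E\theta_k\|\le1+2e^{-\mu\alpha k/3}\|\theta_0\|$. Also, $1+\sum_{i=1}^{m-1}\alpha^i\|B^{(i)}\|\le\sum_{i=0}^{m-1}X^i\le X^m$. So \eqref{eq:expansion} holds in this case too. \qed

\subsection{Proof of Theorem~\ref{thm:divergence}}

The upper bound is part of Theorem~\ref{thm:expansion}. Call a problem \emph{tame} if $(\|B^{(i)}\|/i!)^{1/i}\to0$. Rescaling does not affect this property. We use two classical inequalities.
\begin{itemize}
\item \emph{Remez's inequality} \cite{BE95}. If $E\subset[0,1]$ has measure $|E|>0$ and $p$ is a polynomial of degree at most $D$, then $\sup_{[0,1]}|p|\le(4/|E|)^D\sup_E|p|$.
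\item \emph{The two-constants theorem} \cite{Ran95}. Let $U\subset\C$ be a disc, let $t\in U$, and let $E\subset U\cap\R$ be compact with positive measure. There is $\vartheta\in(0,1]$ such that $|h(t)|\le(\sup_E|h|)^\vartheta(\sup_U|h|)^{1-\vartheta}$ for all bounded holomorphic $h$ on $U$.
\end{itemize}

\subsubsection{Step 1: The Intercept Model}

Let $d=1$, let the $x_k$ be i.i.d.\ Bernoulli$(q)$, and let $\sigma(\theta^*)=q$. Take $g(\theta,x)=x-\sigma(\theta)$ for $|\theta-\theta^*|\le1$, continued with slope $-1$ outside this interval. Our assumptions hold after rescaling. Put $u=\theta-\theta^*$. For a polynomial $w$ and $|u|\le1$,
\[
\cG w:=\frac{\E w(u+\alpha g)-w(u)}{\alpha q(1-q)}=\sum_{j\ge1}\frac{\alpha^{j-1}}{j!}\,b_j(u)\,w^{(j)}(u),\qquad
b_j(u)=\frac{(1-q)^{j-1}+(-1)^jq^{j-1}e^{ju}}{(1+q(e^u-1))^j}.
\]
This formula also defines $\cG$ on formal series in $(u,\alpha)$, for every $q\in[0,1]$.

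Give $u$ weight one and $\alpha$ weight two. The term $\alpha^{j-1}u^l\partial_u^j$ of $\cG$ raises the weight by $s=j+l-2$, and its coefficient is a polynomial in $q$ of degree at most $s+1$. No term lowers the weight, because $b_1(0)=0$. The terms that preserve the weight form the operator
\[
\cG_0=-u\partial_u+\tfrac\alpha2\partial_u^2,
\]
which does not depend on $q$. On the monomials $u^l\alpha^i$ of a given weight, $\cG_0$ is triangular with diagonal entries $-l$.

By induction on the weight, every formal series $h$ therefore has a unique representation
\[
h=\langle h\rangle-\cG w,\qquad\langle h\rangle\in\R[[\alpha]],\qquad w|_{u=0}=0 .
\]
The map $h\mapsto\langle h\rangle$ is $\R[[\alpha]]$-linear and does not lower weights. It fixes $1$ and vanishes on the range of $\cG$. For $h=u$, the same induction shows that the parts of $w$ and $\langle u\rangle$ of weight $n$ are polynomials in $q$ of degree at most $2(n-1)$. Here we use $s+1\le2s$ for $s\ge1$.

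We claim that $\langle u\rangle=\sum_i\alpha^iB^{(i)}(q)$ for $0<q<1$. Let $w_{\le n}$ and $\langle u\rangle_{\le n}$ collect the terms of weight at most $n$. For the actual transition operator,
\[
|u-\langle u\rangle_{\le n}+\cG w_{\le n}|\le C_{n,q}(|u|+\sqrt\alpha)^{n+1}\qquad(u\in\R,\ 0<\alpha\le1).
\]
For small $|u|$, this holds because the Taylor series of the expression has only terms of weight above $n$. For the remaining $u$, it holds because the expression grows at most like $|u|^n$. Take expectations along the iteration and average over time. The term $\cG w_{\le n}$ telescopes. By Proposition~\ref{prop:moments}, the Ces\`aro limit points of $\E\theta_k-\theta^*$ are $\langle u\rangle_{\le n}+O(\alpha^{(n+1)/2})$. Comparison with Theorem~\ref{thm:expansion} proves the claim. In particular, $B^{(i)}(q)$ is a polynomial in $q$ of degree at most $4i$.

\subsubsection{Step 2: Exact Solution at $q=0$}

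At $q=0$, we have $b_1=1-e^u$ and $b_j=1$ for $j\ge2$. Hence
\[
\cG e^{su}=\frac{e^{\alpha s}-1}\alpha e^{su}-se^{(s+1)u}.
\]
Let $\Phi(s)=\langle e^{su}\rangle$. This is a formal series in $\alpha$ with constant term $1$, and its coefficients are polynomials in $s$. From $\langle\cG e^{su}\rangle=0$ we get
\[
\log\Phi(s+1)-\log\Phi(s)=\log\frac{e^{\alpha s}-1}{\alpha s}=\frac{\alpha s}2+\sum_{n\ge1}\frac{\mathsf b_{2n}}{2n\,(2n)!}(\alpha s)^{2n},
\]
where $\mathsf b_i$ are the Bernoulli numbers. A polynomial with $p(s+1)-p(s)=s^i$ satisfies $p'(0)=\mathsf b_i$. Since $\langle u\rangle=(\log\Phi)'(0)$, we obtain
\[
\sum_i\alpha^iB^{(i)}(0)=-\frac\alpha4+\sum_{n\ge1}\frac{\mathsf b_{2n}^2}{2n\,(2n)!}\,\alpha^{2n}.
\]
(These are the coefficients in Wigert's classical expansion of the Lambert series.) The bound $|\mathsf b_{2n}|\ge2(2n)!/(2\pi)^{2n}$ gives $B^{(2n)}(0)\ge4(2n-1)!/(4\pi^2)^{2n}$.

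Suppose that the model were tame for every $q\in(0,1)$. By Egorov's theorem, $(|B^{(i)}(q)|/i!)^{1/i}$ would tend to zero uniformly on a set $E$ of positive measure. Remez's inequality gives $|B^{(i)}(0)|\le(4/|E|)^{4i}\sup_E|B^{(i)}|$, which contradicts the last bound. So the model is not tame for some $q_0\in(0,1)$.

\subsubsection{Step 3: From One Problem to Almost All}

Consider a family of problems on a finite state space, indexed by $t$ in a connected open set $\Omega\subset\R^D$. Suppose that $P$ is positive, that $\bar A$ is negative definite, and that $P$, $\theta^*$ and $g(\theta^*+u,x)$ are analytic in $(t,u)$ near $u=0$. The linear system solved in Lemma~\ref{lem:poisson} involves only $P$ and the Taylor coefficients of $g$ at $\theta^*$. It therefore defines $B^{(i)}(t)$ throughout $\Omega$. We show that if the tame parameters have positive measure, then every parameter is tame.

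Fix $t_0\in\Omega$ and rescale the problem at $t_0$. The objects $P$, $\Pi$, $R=(I-P+\Pi)^{-1}-\Pi$ and $g_n$ extend holomorphically to a complex ball around $t_0$. Their algebraic identities persist there. On a small enough ball, with suitable $\tau$ and $\mu$,
\[
\|P\|,\|\Pi\|\le2,\qquad\|R\|\le\tau,\qquad\sum_n\max_x\|g_n(x)\|\le1,\qquad\|e^{s\bar A}\|\le e^{-\mu s}.
\]
These are the only properties used in \eqref{eq:Dj}--\eqref{eq:Linv} and in Lemma~\ref{lem:poisson}. After decreasing the numerical constants in $r$ and $a_N$, both Neumann series converge uniformly on the ball. So all the $B^{(i)}$ are holomorphic on this one ball, with $\|B^{(i)}(t)\|\le C_{t_0}^i\,i!$.

Suppose that the tame parameters have positive measure in the real part of the ball, and let $t$ be any real point of it. In polar coordinates around $t$, we see that some line through $t$ meets the tame set in positive length inside the ball. Apply Egorov's theorem and then the two-constants theorem to $B^{(i)}/i!$ on the complexified line. This shows that $t$ is tame. Chains of overlapping balls extend the conclusion to all of $\Omega$.

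Now apply this fact twice. First take $g=x-\sigma(\theta)-\lambda\theta$ with Bernoulli$(q_0)$ data and $\lambda\in(-\lambda_0,\infty)$, for a small $\lambda_0>0$. The parameter $\lambda=0$ is not tame, so some $\lambda_1>0$ is not tame.

Next take the family \eqref{eq:logistic} with $\lambda>0$ and $P$ positive. Choose $\phi_1=e_1$, $\phi_2=\dots=\phi_J=-e_1$ and $\lambda=\lambda_1$. Let all rows of $P$ be equal, with first entry $q_0$. The first coordinate then follows the scalar iteration just considered, so this problem is not tame. Hence the tame parameters have measure zero. \qed

\subsection{Proof of Corollary~\ref{cor:rr}}

Both rules are exact on polynomials of degree less than $m$. By Theorem~\ref{thm:expansion}, their asymptotic bias is at most $\sum_j|h_j|(Km\alpha_j)^m$.

For $\alpha_j=\alpha/j$, the weights are $h_j=(-1)^{m-j}j^m/(j!\,(m-j)!)$. The sum is then at most $2^m(Km\alpha)^m/m!\le(2eK\alpha)^m$.

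For \eqref{eq:cheb}, an affine change of variable sends the stepsizes to $\cos(j\pi/m)$ and sends zero to $-\cosh(\ell/m)$. Lagrange weights at a point outside the nodes alternate in sign, and $T_m(\cos(j\pi/m))=(-1)^j$. Hence $\sum_j|h_j|=T_m(\cosh(\ell/m))=\cosh\ell$. The smallest stepsize is $\alpha\tanh^2(\ell/(2m))\ge\alpha\ell^2/(5m^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Write $\ell=\log W\ge1$ and $a=\tau\amin$. Then $L^3=\ell^2/a$ and $L/\ell=(a\ell)^{-1/3}$.

\subsubsection{Upper Bound}

Let $m=\lfloor c_1L\rfloor$ for a small universal $c_1$. If $a\ell$ is small enough, then $m\ge\ell$ and $m\ge c_1L/2$. Use the rule \eqref{eq:cheb}, scaled so that its smallest stepsize is $\amin$. Then $\cosh\ell\le W$ and
\[
Km\alpha\le5K\amin m^3/\ell^2\le Cc_1^3\le e^{-2}.
\]
By Corollary~\ref{cor:rr}, the bias is at most $e^{\ell-2m}\le e^{-m}$.

\subsubsection{Lower Bound}

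Let $N=\lceil8L\rceil\le9L$ and $H=\lfloor\tau/2\rfloor\ge\tau/4$. Note that $Na\le9(a\ell)^{2/3}\le9$.

\emph{The chain.} Take $\mathcal X=\{0,1,2,\dots\}$. From $0$, the chain moves to $1$ with probability $1/(2NH)$ and otherwise stays. From $i\ge1$, it moves to $i+1$ with probability $1-1/H$ and otherwise returns to $0$. Every state moves to $0$ with probability at least $1/H$, so the sum in Assumption~\ref{as:mix} is at most $2H\le\tau$.

Let $I_j=\{jH+1,\dots,(j+1)H\}$ and $\varrho=(1-1/H)^H\in[1/4,1/e]$. The stationary law satisfies
\[
\pi_0=\frac1{1+1/(2N)},\qquad\pi_0^N\ge\frac12,\qquad\pi(I_j)=\varrho^j\pi(I_0),\qquad\pi(I_0)=\frac{\pi_0(1-\varrho)}{2N}\ge\frac1{5N}.
\]

\emph{The polynomial.} Let $z_\alpha=(1-\alpha/8)^{NH}$ and $z_*=z_{\amin}$. Then $z_*\ge e^{-9/8}$ and $1/z_*\ge1+t$, where $t=Na/32<1$. Put
\[
p(z)=T_N(2z/z_*-1)=\sum_{j=0}^Np_jz^j .
\]
We have $|p(z_\alpha)|\le1$ for all $\alpha\in[\amin,1]$. All roots of $p$ are positive, so $\sum_j|p_j|=|p(-1)|\le15^N$. Moreover,
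\[
p(1)\ge T_N(1+2t)=\cosh\big(2N\operatorname{arsinh}\sqrt t\big)\ge\tfrac12e^{N\sqrt t}\ge\tfrac12e^{4\ell}\ge10W .
\]

\emph{The two problems.} Let $\varepsilon=240^{-N}$. Define $\psi(x)=\varepsilon\varrho^{-j}p_j$ for $x\in I_j$ with $0\le j\le N$, and $\psi(x)=0$ otherwise. Then $|\psi|\le4^{-N}$. For $\theta=(v,y)\in\R^2$, let
\[
g_\pm(\theta,x)=\tfrac18\big(\mathbf 1\{x=0\}-v,\ \ \pm\psi(x)\chi(v)-y\big),
\]
where $\chi(v)=v^N$ on $[-2,2]$ and $\chi$ is extended continuously by constants. If $d>2$, give each further coordinate the drift $-\theta_i/8$.

The function $\psi(x)\chi(\cdot)$ is Lipschitz with constant $N2^{N-1}4^{-N}\le1/4$. Its Taylor coefficients at $\pi_0$ have absolute sum at most $2^{-N}$. So Assumptions~\ref{as:an} and~\ref{as:diss} hold with $\mu=1/16$. The targets are $(\pi_0,\pm y^*)$, where
\[
y^*=\pi_0^N\,\E_\pi\psi=\varepsilon\,\pi_0^N\pi(I_0)\,p(1)\ge5W\varepsilon\,\pi(I_0).
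\]

\emph{Their limiting means.} The coordinate $v_k$ is an exponential moving average of $\mathbf 1\{x_k=0\}$, and it is the same in both problems. So $(x_k,v_k)$ converges in law to a stationary pair $(x_\infty,v_\infty)$ with $v_\infty\in[0,1]$, and $\E y_k\to\pm\E[\psi(x_\infty)v_\infty^N]$.

For $i\ge1$, the state $i+1$ can be entered only from $i$, and that step multiplies $v$ by $1-\alpha/8$. Stationarity gives
\[
\E\big[v_\infty^N;\,x_\infty=i+1\big]=(1-1/H)(1-\alpha/8)^N\,\E\big[v_\infty^N;\,x_\infty=i\big].
\]
Hence $\E[v_\infty^N;x_\infty\in I_j]=(\varrho z_\alpha)^j\,\E[v_\infty^N;x_\infty\in I_0]$. For every $\alpha\in[\amin,1]$, it follows that
\[
\big|\E[\psi(x_\infty)v_\infty^N]\big|=\varepsilon\,|p(z_\alpha)|\,\E\big[v_\infty^N;\,x_\infty\in I_0\big]\le\varepsilon\,\pi(I_0).
\]
The limiting outputs of any $(\amin,W)$-scheme on the two problems therefore differ by at most $2W\varepsilon\pi(I_0)$. The targets differ by at least $10W\varepsilon\pi(I_0)$. On one of the two problems, the bias is at least $4W\varepsilon\pi(I_0)\ge e^{-CL}$. \qed

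\subsection{Proofs of Theorem~\ref{thm:average} and Corollary~\ref{cor:efficient}}

Use the notation of Appendix~\ref{app:expansion}, with $N=2m-1$ and with $u=w+\alpha y$ from Lemma~\ref{lem:poisson}. By Proposition~\ref{prop:moments} and the choice of $k_0$,
\[
\|\theta_k/r\|_{L^{4m}}\le s:=C\sqrt{m\alpha\kappa}\le1/2\qquad(k\ge k_0).
\]
Consequently, for every $h\in\cP_N$ and $k\ge k_0$,
\begin{equation}\label{eq:near0}
\big\|\sup_x|h(\theta_k,x)-h(0,x)|\big\|_{L^2}\le(s+s^N)\|h\|\le2s\|h\|.
\end{equation}
Since $\theta_{k+1}$ is a function of $Z_k$, equation \eqref{eq:poisson} can be written as
\[
f(\theta_k)-\beta_N=\frac{u(Z_k)-u(Z_{k+1})}\alpha+\big[y(\theta_{k+1},x_{k+1})-Py(\theta_{k+1},x_k)\big]+\frac{(Q-Q_N)u(Z_k)}\alpha .
\]
Average over $k_0\le k<k_0+n$ and bound the three terms in $L^2$.

The first term telescopes. By \eqref{eq:near0} and $w(0)=0$, we have $\|u(Z_k)\|_{L^2}=\bigO(\sqrt{m\alpha})$. This term contributes $\bigO(\sqrt{m/\alpha}/n)$.

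The second term is a martingale difference. By the Schwarz lemma, $y(0,\cdot)$ differs from its value at $\alpha=0$ by at most $2(\tau/r)\alpha/a_N=\bigO(m\alpha)$. By \eqref{eq:near0} and Lemma~\ref{lem:poisson}, the term therefore equals $f(\zeta_k)$ plus a martingale difference of $L^2$ norm $\bigO(\sqrt{m\alpha})$. The latter contributes $\bigO(\sqrt{m\alpha/n})$.

By \eqref{eq:residual}, the third term has $L^2$ norm at most $6Ns^{2m}/r\le(Km\alpha)^m$.

Replace $\beta_N$ by its Taylor polynomial using \eqref{eq:cauchy}, and let $f$ range over the coordinates. This proves Theorem~\ref{thm:average}.

For the corollary, all stepsizes lie in $[m^{-4}/5,\,m^{-2}]$, so Theorems~\ref{thm:expansion} and~\ref{thm:average} apply for large $m$. Write the error of one worker as $\frac1n\sum_k\zeta_k+\epsilon$. The weights sum to one, cancel the polynomial part, and have absolute sum $\cosh1$. Hence
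\[
\|\epsilon\|_{L^2}=\bigO\Big(\frac1{\sqrt{mn}}+\frac{m^{5/2}}n+\Big(\frac Km\Big)^m\Big)=o(n^{-1/2}),\qquad
\|\E\epsilon\|=\bigO\Big(\Big(\frac Km\Big)^m+e^{-\mu m^2/30}\Big)=o(e^{-m}).
\]
Since $e^{-m}\le1/(Mn)$ and the workers are independent, the average of their errors $\epsilon$ is $o((Mn)^{-1/2})$ in $L^2$.

What remains is an average of $Mn$ bounded martingale differences. By uniform ergodicity, the average of their conditional covariances tends to $\Sigma^*$ in $L^1$. This gives the limit of the mean squared error, and the martingale central limit theorem gives asymptotic normality. \qed

\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}

\subsubsection{Step 1: Complex Stepsizes}

Let $R_0=\max\{4/\mu,\|\theta_0\|\}$ and $\mathcal T=\{u+iv:\|u\|\le R_0,\ \|v\|\le\delta\}$, where $\delta\le\min\{1,\delta_0/2\}$. By Assumption~\ref{as:global} and Cauchy's estimates, there is $C_g$, independent of $\delta$ and $x$, such that on $\mathcal T$,
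\[
\|g(u+iv,x)\|\le C_g,\qquad\|g(u+iv,x)-g(u,x)-i\nabla g(u,x)v\|\le C_g\delta^2 .
\]
Choose $\delta$, and then $\varphi\in(0,\pi/2)$, so that $C_g(\delta^2+\tan\varphi)\le\mu\delta/2$. Let
\[
\mathcal S=\{\alpha\in\C:0<|\alpha|<\mu,\ |\arg\alpha|<\varphi\}.
\]
For $\alpha\in\mathcal S$ with real part $a$, and for $\theta=u+iv\in\mathcal T$,
\[
\theta+\alpha g(\theta,x)=\big(u+ag(u,x)\big)+i\big(I+a\nabla g(u,x)\big)v+a\epsilon,\qquad\|\epsilon\|\le\mu\delta/2 .
\]
The map $u\mapsto u+ag(u,x)$ is Lipschitz with constant $(1-2a\mu+a^2)^{1/2}\le1-a\mu/2$. So the real part above has norm at most $(1-a\mu/2)R_0+2a\le R_0$, and the imaginary part has norm at most $\delta$.

Thus $\mathcal T$ is invariant. For every $k$ and every data sequence, $\alpha\mapsto\theta_k^{(\alpha)}$ is holomorphic on $\mathcal S$ and bounded by $R_0+1$.

\subsubsection{Step 2: Recovering Small Stepsizes from Large Ones}

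Let $\nu_0=\pi/(2\varphi)$. The function $\omega(\alpha)=(\mu/\alpha)^{\nu_0}-(\alpha/\mu)^{\nu_0}$ maps $\mathcal S$ conformally onto the right half-plane. Fix one of the stepsizes $\alpha_j$, and take $m$ so large that $\alpha_j<\gamma_-$. Then
\[
z(\alpha)=\frac{\omega(\alpha_j)-\omega(\alpha)}{\omega(\alpha_j)+\omega(\alpha)}
\]
maps $\mathcal S$ onto the unit disc and sends $\alpha_j$ to $0$. The points $z_i=z(\gamma_i)$ are distinct and satisfy
\[
0<z_i\le\exp\big(-2\omega(\gamma_+)/\omega(\alpha_j)\big)\le\exp(-c'm^{-4\nu_0}),
\]
where $c'>0$ does not depend on $m$.

Let $\mathcal B(z)=\prod_i\frac{z_i-z}{1-z_iz}$. For a bounded holomorphic function $\Psi$ on the disc and $\max_iz_i<s<1$, the residue theorem gives
\[
\Psi(0)+\sum_i\frac{\mathcal B(0)}{z_i\mathcal B'(z_i)}\Psi(z_i)=\frac{\mathcal B(0)}{2\pi\mathrm i}\oint_{|z|=s}\frac{\Psi(z)}{z\,\mathcal B(z)}\,dz .
\]
Since $|\mathcal B|=1$ on the unit circle, letting $s\uparrow1$ bounds the norm of the left side by $\sup\|\Psi\|\prod_iz_i$. The coefficients on the left are real and do not depend on $\Psi$.

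Take $\Psi(z(\alpha))=\theta_k^{(\alpha)}$ and $\nu=4\nu_0+3$. Then $\theta_k^{(\alpha_j)}$ is within $(R_0+1)e^{-c'm^3}$ of a fixed real linear combination of the $\theta_k^{(\gamma_i)}$. Multiplying by $h_j$ and summing over $j$ proves the stated bound for large $m$. Finally, $e^{-m^2}=o((Mn)^{-1/2})$, so Corollary~\ref{cor:efficient} carries over. \qed

\end{document}
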